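# Exact and Worst-Case Stopping Times for the ULFS–KDPE Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ULFS–KDPE estimator of Chen, Liu and Malenica debiases a density estimate by following a Gaussian-kernel flow until an empirical score falls below a tolerance $\delta$. For a continuous positive initial density, their analysis bounds the time required by $O(\delta^{-1}\log(1/\delta))$. We determine how far this bound can be improved, for the flow and for its Euler scheme with step size at most one. For each fixed initial density of this kind and each fixed sample with covariates in $(0,1)^d$, the stopping time is asymptotic to $d/(8\delta)$ as $\delta\to0$. The constant does not depend on the sample, the bandwidth or the initial density. Nevertheless, the logarithm cannot be removed uniformly over samples when $d\ge3$: suitable samples supported on 123 points need time of order $\delta^{-1}\log(1/\delta)$, even from the uniform density. For $n$ independent observations from a continuous positive density, $\delta\le n^{-2}$ and $0\le\beta<1/2$, we construct initial densities with error $o(n^{-\beta})$ that need time $n^{2-4\beta-o(1)}$.

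## 1. Introduction

A plug-in estimator of a pathwise differentiable parameter usually inherits a first-order bias from the estimate of the data distribution. Targeted maximum likelihood estimation removes this bias by moving the estimate along a path until a score equation is solved. The universal least favorable submodel (ULFS) is one such path, built from the efficient influence function of the target [14]. Kernel debiased plug-in estimation (KDPE) instead uses scores from a reproducing kernel Hilbert space (RKHS), so that one update can serve many targets [6].

Chen, Liu and Malenica [3] combine these constructions. Their ULFS–KDPE flow is stopped once its empirical score $s_t$ is at most $\delta$. Two inequalities connect the algorithm to their efficiency theorem. The first says that the flow stops by a time of order $\delta^{-1}\log(1/\delta)$. The second says that the largest violation $\varepsilon_t$ of the RKHS score equations is at most $s_t^{1/4}$, which leads to the choice $\delta=o(n^{-2})$. Together they guarantee termination only after more than $n^2$ Euler steps. Both come from short general arguments, so one might expect the flow to be much faster.

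We show that neither inequality can be improved in the worst case, and we trace the slowness to the empirical covariance operator that preconditions the update. For a fixed sample, the function representing the score violations becomes nearly constant on the observations. From then on, the preconditioner acts as multiplication by the small scalar $\varepsilon_t^2$.

### 1.1 Contributions

All results concern the Gaussian kernel, continuous positive initial densities, and either the flow or its Euler scheme with a fixed step size at most one.

First, for a fixed sample with interior covariates, we prove that $s_t\sim\varepsilon_t^4\sim d/(8t)$. We also identify the limiting shape of the density: it has a Gaussian bump of width of order $t^{-1/8}$ at each observation (Theorem 4.1).

Second, we prove that the worst-case stopping time has exact order $\delta^{-1}\log(1/\delta)$. For $d\ge3$ this holds for every fixed initial density and every $n\ge123$. It holds in all dimensions if the initial density may depend on $\delta$, subject to being at least $\delta$ (Theorem 4.2).

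Third, we give a polynomial lower bound for independent observations and a consistent sequence of initial densities, at the tolerances used in [3] (Theorem 4.3). Finally, we observe that without the preconditioner the same bound on $\varepsilon_t$ is reached in time $O(\delta^{-1/2}\log(1/\delta))$ (Proposition 4.4).

### 1.2 Related Work

The closest result is the upper bound in [3, Theorem 6.3]. We know of no earlier lower bound or exact rate for this flow. The original analysis of KDPE assumes that its iterations converge [6]. Liu, Lopatto and Malenica [10] construct the exact ULFS for weighted average treatment effects and locate a zero of its scalar empirical score.

For convex objectives over measures, Chizat [4] proves $O(k^{-1}\log k)$ rates for $k$ multiplicative updates, with accompanying lower bounds. Rates for Wasserstein gradient flows of kernel energies are obtained in [5, 9]. These works treat other dynamics. In particular, they have no preconditioner of finite rank, which is what changes the time scale here. The convergence in direction in Theorem 4.1 resembles the implicit bias of gradient descent on separable data [11].

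Several tools below are borrowed. The bound on the integrated score is the likelihood argument of [3]. Testing against a nonnegative function that vanishes on the support is standard in sparse deconvolution [7]. The separation of fast and slow variables follows the idea of Tikhonov [13], and the slow variable is handled by an evolution variational inequality [1]. The 123-point example combines the polynomial behavior of Gaussian kernels at small scales [8] with a Cayley–Bacharach relation. The use of such relations for nonnegative polynomials goes back to Hilbert; see [2].

## 2. Problem Setup and Notation

As in [3], observations $O_i=(X_i,A_i,Y_i)$ lie in $\mathcal O=[0,1]^d\times\{0,1\}^2$. Densities are taken with respect to the product $\mu$ of Lebesgue and counting measure. Derivatives act on $x$, separately on each of the four slices of $\mathcal O$.

The empirical measure is $\mathbb P_n$. Its distinct atoms are $o_j$, with covariates $x_j$ and masses $\nu_j$, and $\nu_{\min}=\min_j\nu_j$. The initial distribution $P_0$ always has a continuous, strictly positive density $p_0$.

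Fix $\sigma>0$. Let $\mathcal H$ be the RKHS on $\mathcal O$ of $K(o,o')=\exp(-|o-o'|^2/2\sigma^2)$, with norm $\|\cdot\|$ and sections $k_o$. Put
$$m_P=\int k_o\,dP(o),\qquad \bar m=m_{\mathbb P_n},\qquad \mathsf Cg=\sum_j\nu_j\,g(o_j)\,k_{o_j}.$$
Given $P$, let $\Pi$ be the orthogonal projection onto $\{g\in\mathcal H:Pg=0\}$. Define the residual, its norm, the update direction and the score by
$$r=\Pi\bar m=\bar m-\omega\,m_P,\qquad \varepsilon=\|r\|,\qquad D=\Pi\mathsf Cr,\qquad s=\mathbb P_nD,$$
where $\omega=\langle\bar m,m_P\rangle/\|m_P\|^2$. The residual is denoted $m_n^{(t)}$ in [3].

Since $K$ is bounded below on $\mathcal O^2$, both $\omega$ and $\|m_P\|$ lie between positive constants. The definitions and $0\le\mathsf C\le I$ give
$$\langle r,g\rangle=\mathbb P_ng-\omega Pg,\quad \mathbb P_nr=\varepsilon^2,\quad s=\mathbb P_nr^2,\quad \varepsilon^4\le s\le\varepsilon^2\le1,\quad \|D\|^2\le\|\mathsf Cr\|^2\le s.\tag{1}$$

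**Notation.** The letters $c,C$ denote positive constants that may change between occurrences. We write $u\sim v$ if $u/v\to1$.

### 2.1 The Flow and Its Stopping Time

For $f\in\mathcal H$, let $P_f$ have density $p_0e^{f}/P_0e^f$. Fix $\Delta\in[0,1]$. Set $\underline t=\Delta\lfloor t/\Delta\rfloor$ if $\Delta>0$, and $\underline t=t$ if $\Delta=0$. We study
$$\dot f_t=D_{\underline t},\qquad f_0=0,\tag{2}$$
where a subscript $t$ means evaluation at $P_t:=P_{f_t}$. The map $f\mapsto D$ is bounded and smooth, so (2) has a unique global solution.

For $\Delta=0$ we have $P_0e^{f_t}=1$, and (2) is the ULFS–KDPE flow. For $\Delta>0$, the distributions $P_{k\Delta}$ are the renormalized Euler iterates of [3, Algorithm 1]. The stopping time is
$$\tau(\delta)=\inf\{t\ge0:s_{\underline t}\le\delta\}.$$
When $\Delta>0$, the number of iterations is $\tau(\delta)/\Delta$.

## 3. Preliminaries

### 3.1 The Gaussian RKHS

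We use two standard facts. The first follows from the orthonormal basis in [12]. The second follows by differentiating the reproducing property.

**Proposition 3.1.** *Let $o_0\in\mathcal O$ and $W=k_{o_0}$. For all multi-indices $\mathbf j$ and all $g\in\mathcal H$,*
$$\|W(o)(o-o_0)^{\mathbf j}\|\le\sigma^{|\mathbf j|}\sqrt{\mathbf j!},\qquad \|\partial^{\mathbf j}g\|_\infty\le(\sqrt2/\sigma)^{|\mathbf j|}\sqrt{\mathbf j!}\,\|g\|.$$

Throughout, $o_0=(x_0,0,0)$ with $x_0=(\frac12,\dots,\frac12)$. Note that $c\le W\le1$ on $\mathcal O$. Every $f\in\mathcal H$ is $C\|f\|$-Lipschitz on each slice, so integrating near its maximum gives
$$\max f-\log P_0e^f\le d\log(1+\|f\|)+\log(C/\min p_0).\tag{3}$$

### 3.2 Bounds along the Path

Define
$$\Lambda_t=\log P_0e^{f_t},\qquad I_t=\int_0^ts_{\underline u}\,du=\mathbb P_nf_t,\qquad L_t=\log\frac{2+t}{\min p_0}.$$
The next lemma limits how fast $f_t$ can grow. It converts lower bounds on $\|f_\tau\|$ into lower bounds on $\tau$. The proof is in Appendix A.

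**Lemma 3.2.** *The following hold with constants depending only on $d$ and $\sigma$.*

1. *We have $0\le\Lambda_t\le I_t/2$. Each of $I_t$, $P_tf_t$ and $\max f_t$ lies in $[0,CL_t]$.*
2. *With $B_t=\sup_{u\le t}\big(\max_j|f_u(o_j)|+|P_uf_u|\big)$,*
$$\|f_t\|^2\le CB_t\sqrt{tI_t}+2I_t.$$
3. *We have $\|f_t\|^4\le C\nu_{\min}^{-2}\,t\,L_t^3$.*

Since $I_t\ge\delta t$ before the stopping time, part 1 recovers the bound of [3] and extends it to the Euler scheme:
$$\tau(\delta)\le\frac C\delta\log\frac1{\delta\min p_0},\qquad 0<\delta\le1.\tag{4}$$

## 4. Theoretical Results

### 4.1 Exact Asymptotics of the Empirical Score

We begin with a fixed sample. Let
$$\mathcal G=\{g\in\mathcal H:\ \|g\|\le1,\ g\le0\text{ on }\mathcal O,\ g(o_j)=0\text{ for all }j\}.$$
The following theorem is proved in Appendix B.

**Theorem 4.1 (Exact stopping time).** *Fix $p_0$, $\Delta\in[0,1]$ and a sample with all $X_i\in(0,1)^d$. Then*
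$$s_t\sim\varepsilon_t^4\sim\frac d{8t}\quad(t\to\infty),\qquad\qquad \tau(\delta)\sim\frac d{8\delta}\quad(\delta\to0).$$
*Moreover, let $R_t=(d^3t/2)^{1/4}$.*

1. *The function $f_t/R_t$ converges in $\mathcal H$ to the unique maximizer $g_*$ of $\sum_j\nu_j\log\det(-\nabla^2g(o_j))$ over $\mathcal G$.*
2. *Every sufficiently small ball around $o_j$ has $P_t$-mass tending to $\nu_j$. Conditionally on this ball, $\sqrt{R_t}(X-x_j)$ converges in law to $N\big(0,(-\nabla^2g_*(o_j))^{-1}\big)$.*

Thus the inequality $\varepsilon_t\le s_t^{1/4}$, which dictates the tolerance in [3], is asymptotically an equality.

### 4.2 Necessity of the Logarithm

Theorem 4.1 removes the logarithm from (4) for each fixed input. The next result, proved in Appendix C, shows that this cannot be done uniformly.

**Theorem 4.2 (Matching lower bound).** *In each case below there are $c,\delta_0>0$, independent of $n$ and $\Delta\in[0,1]$, such that*
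$$\tau(\delta)\ge\frac c\delta\log\frac1\delta\qquad\text{for all }\delta\le\delta_0.$$

*(a) Let $d\ge3$, fix any $p_0$, and let $n\ge123$. The bound holds for a sample of size $n$ that depends on $\delta$ and is supported on 123 points with interior covariates.*

*(b) Let $d\ge1$, and let all observations equal $o_0$. The bound holds for an initial density that depends on $\delta$ and satisfies $\|p_0\|_{C^2}\le C$ and $\min p_0\ge\delta$.*

In both cases the bound matches (4). In (b), the obstacle is a deep hole in $p_0$ around the observation.

In (a), the sample creates an obstacle of its own. It is a tight cluster, chosen so that a log-density ratio of moderate norm that peaks at all 123 points must reach nearly the same height at a 124th point. This extra peak is wider than the others and would take almost all of the mass. Lowering it enough costs a logarithmic factor in $\|f\|$.

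### 4.3 Independent Observations

The preceding results use fixed or specially chosen samples. Slow convergence also occurs for typical samples, with $n$ and $\delta$ coupled as in [3]. The proof is in Appendix D.

**Theorem 4.3 (Lower bound for random samples).** *Let $O_1,\dots,O_n$ be independent with a continuous positive density $p^*$, and let $0\le\beta<1/2$. There are deterministic initial densities with $\|p_{0,n}-p^*\|_{C^2}=o(n^{-\beta})$ such that, with probability tending to one,*
$$\tau(\delta)\ge n^{2-4\beta-o(1)}\qquad\text{for all }0<\delta\le n^{-2}\text{ and }\Delta\in[0,1].$$

For $\beta=0$ and $\delta=n^{-2-o(1)}$, this matches the exponent in (4). At the customary accuracy $\beta=1/4$, the algorithm can still need $n^{1-o(1)}$ iterations.

### 4.4 Removing the Preconditioner

The efficiency proof in [3] uses the stopping rule only through $\varepsilon_\tau\le\delta^{1/4}$. A simpler update reaches this bound sooner; see Appendix A.

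**Proposition 4.4.** *Replace (2) by $\dot f_t=r_{\underline t}$, with $\Delta\in[0,1]$. For every sample and $0<\delta\le1$, we have $\varepsilon_{\underline t}\le\delta^{1/4}$ at some time*
$$t\le\frac C{\sqrt\delta}\log\frac1{\delta\min p_0},$$
*where $C$ depends only on $d$ and $\sigma$.*

## 5. Discussion and Future Work

The finite-time theorem of [3] has the right order in the worst case. For each fixed sample with interior covariates, it overstates the stopping time by exactly one logarithmic factor. Within the step sizes considered here, a polynomial improvement requires changing the algorithm, and Proposition 4.4 gives one such change. The statistical assumptions of [3] concern the final estimate, so they would have to be imposed on the output of the modified algorithm.

Our results treat the flow on Lebesgue densities analyzed in [3], stopped by the rule $s_t\le\delta$. They do not cover the variant used in its simulations, which fixes the covariate distribution at the empirical one.

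Two questions remain open. We do not know whether the logarithm is necessary for $d\le2$ when $p_0$ is fixed and positive. We also have no upper bound matching Theorem 4.3 when $\beta>0$.

## Appendix A

**Proof of Lemma 3.2.** If $\Delta=0$, then $\Lambda_t=0$. Otherwise let $t$ be a multiple of $\Delta$ and $0\le u\le\Delta$. Since $P_tD_t=0$ and $|D_t|\le\sqrt{s_t}$, Jensen's inequality and Hoeffding's lemma give
$$0\le\Lambda_{t+u}-\Lambda_t=\log P_te^{uD_t}\le u^2s_t/2\le us_t/2.$$
Summing gives $0\le\Lambda_t\le I_t/2$ for all $t$. As $\|f_t\|\le t$, inequality (3) yields
$$0\le I_t\le\max f_t\le I_t/2+CL_t.$$
Also $P_tf_t=\mathrm{KL}(P_t\|P_0)+\Lambda_t\ge0$. This proves part 1.

At any $P$, we have by (1)
$$|\langle f,D\rangle|=\Big|\mathbb P_n(rf)-\frac{\langle\mathsf Cr,m_P\rangle}{\|m_P\|^2}Pf\Big|\le C\sqrt s\,\big(\max_j|f(o_j)|+|Pf|\big).$$
Hence
$$\frac d{du}\|f_u\|^2=2\langle f_{\underline u},D_{\underline u}\rangle+2(u-\underline u)\|D_{\underline u}\|^2\le CB_u\sqrt{s_{\underline u}}+2s_{\underline u}.$$
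Integration and the Cauchy–Schwarz inequality prove part 2.

Finally, $\mathbb P_nf_u\ge0$ and $f_u\le CL_u$ imply $B_t\le CL_t/\nu_{\min}$. Since $I_t\le\sqrt{tI_t}$ and $I_t\le CL_t$, part 3 follows. ∎

**Proof of Proposition 4.4.** We have $Pr=0$ and $\mathbb P_nr=\|r\|^2=\varepsilon^2$. The proof of part 1 therefore applies with $(D,s)$ replaced by $(r,\varepsilon^2)$. It gives $\int_0^t\varepsilon_{\underline u}^2\,du\le CL_t$, and the claim follows. ∎

## Appendix B

In this appendix the sample, $p_0$ and $\Delta$ are fixed, and constants may depend on them.

Let $V=\operatorname{span}\{k_{o_j}\}$, so that $V^\perp$ consists of the functions vanishing on the sample. Write $g=g^V+g^\perp$ for the corresponding decomposition. Let $\bar\Pi$ be the orthogonal projection onto $\{\bar m\}^\perp$.

Let $\rho(o)$ be the distance from $o$ to the sample. The function $\zeta=W\prod_j|o-o_j|^2$ lies in $V^\perp$ and satisfies $c\rho^2\le\zeta\le C\rho^2$. Partition $\mathcal O$ into cells $U_j$ according to the nearest sample point, and define
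$$Z_j(f)=\int_{U_j}e^{f-f(o_j)}dP_0,\qquad\Phi=\sum_j\nu_j\log Z_j,\qquad q=-(\operatorname{grad}\Phi)^\perp,\qquad E=\|q\|^2.$$
The function $\Phi$ is smooth and convex on $\mathcal H$. As in (3),
$$Z_j(f)\ge c(1+\|f\|)^{-d}.\tag{5}$$

### B.1 Consequences of a Small Residual

**Lemma B.1.** *The following hold at $P=P_f$.*

1. *We have $P\rho^2\le C\varepsilon$ and $\varepsilon\ge c(1+\|f\|)^{-2}$.*
2. *Let $\varphi$ be measurable, with $|\varphi|\le1$ and with $C^2$ norm at most one on fixed balls around the sample points. Then $|\mathbb P_n\varphi-\omega P\varphi|\le C\varepsilon$.*
3. *The differential of $f\mapsto r$ is $-\bar\Pi\mathsf C+O(\varepsilon)$ in operator norm.*
4. *For small $\varepsilon$, we have $\|\operatorname{grad}\Phi\|+\|\operatorname{Hess}\Phi\|\le C\varepsilon$ and $r^\perp=q+O(\varepsilon^2)$.*

*Proof.* By (1), $\omega P\zeta=-\langle r,\zeta\rangle$, which gives $P\rho^2\le C\varepsilon$. By (3), the density of $P$ is at most $C(1+\|f\|)^d$, so $P\rho^2\ge c(1+\|f\|)^{-2}$. This proves part 1.

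For part 2, Hermite interpolation gives $\tilde\varphi$, equal to $W$ times a polynomial, with the same values and gradients as $\varphi$ on the sample and with $\|\tilde\varphi\|\le C$. Then $|\varphi-\tilde\varphi|\le C\rho^2$. Apply (1) to $\tilde\varphi$ and part 1 to the difference.

Taking $\varphi=1$ gives $\omega=1+O(\varepsilon)$, so $m_P=\bar m+O(\varepsilon)$. The differential of $f\mapsto m_P$ is the covariance operator of $P$. Part 2, applied to products of two elements of $\mathcal H$, shows that this operator is $\mathsf C-\bar m\otimes\bar m+O(\varepsilon)$. The map
$$m\mapsto\bar m-\langle\bar m,m\rangle m/\|m\|^2$$
has differential $-\bar\Pi$ at $\bar m$ and bounded second derivatives on the convex set of mean embeddings. The chain rule proves part 3.

Let $P^j=P(\cdot\mid U_j)$. Apply part 2 to $1_{U_j}$ and to $(g-g(o_j))1_{U_j}$ with $\|g\|\le1$. For small $\varepsilon$ this gives
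$$\omega P(U_j)=\nu_j+O(\varepsilon),\qquad m_{P^j}-k_{o_j}=O(\varepsilon).$$
Part 4 now follows from
$$\operatorname{grad}\Phi=\sum_j\nu_j(m_{P^j}-k_{o_j}),\qquad r^\perp=-\sum_j\omega P(U_j)(m_{P^j}-k_{o_j})^\perp,$$
and $\langle g,\operatorname{Hess}\Phi\,g\rangle=\sum_j\nu_j\operatorname{Var}_{P^j}(g)\le C\|g\|^2P\rho^2$. ∎

### B.2 Reduction to a Slow Gradient Flow

**Lemma B.2.** *As $t\to\infty$, we have $\varepsilon_t\to0$ and $s_t\sim\varepsilon_t^4\sim E_t^2$. For almost all large $t$,*
$$\dot f_t=E_t(q_t+\xi_t)\ \text{ with }\ \|\xi_t\|\le CE_t,\qquad\text{and}\qquad\dot E_t\le CE_t^{7/2}.\tag{6}$$

*Proof.* **Step 1: the fast variable.** Write $\mathsf Cr=y+\gamma\bar m$, where $y=\bar\Pi\mathsf Cr$ lies in $V_0=V\cap\{\bar m\}^\perp$. Note that $\|y\|\le\varepsilon$.

The $k_{o_j}$ are linearly independent, so $r(o_j)=\gamma+O(\|y\|)$. Averaging over the sample and using (1), we obtain
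$$\gamma=\varepsilon^2+O(\|y\|),\qquad r(o_j)=\varepsilon^2+O(\|y\|),\qquad D=\Pi y+\gamma r.\tag{7}$$
Here $\Pi y=y+O(\varepsilon\|y\|)$, because $\omega\langle y,m_P\rangle=-\langle y,r\rangle$.

Let $\mathsf M$ be the restriction of $\bar\Pi\mathsf C$ to $V_0$. It is self-adjoint with spectrum in $(0,1]$. By (7),
$$\bar\Pi\mathsf CD=\mathsf My+O(\varepsilon\|y\|),\qquad \|D\|\le C(\|y\|+\varepsilon^3).$$

Call the multiples of $\Delta$ *mesh times* if $\Delta>0$, and use the integers if $\Delta=0$. Let $t<t'$ be consecutive mesh times and let $u\in[t,t']$. Since $r$ is Lipschitz in $f$ and $\|D\|\le\varepsilon$, we have $\varepsilon_u\le C\varepsilon_t$. For $u<t'$, Lemma B.1(3) gives
$$\dot r_u=-\mathsf My_{\underline u}+O(\varepsilon_t\|y_{\underline u}\|+\varepsilon_t^4),\qquad \dot y_u=-\mathsf M^2y_{\underline u}+O(\varepsilon_t\|y_{\underline u}\|+\varepsilon_t^4).$$
The linear part of the second equation propagates $y_t$ by $I-\Delta\mathsf M^2$ if $\Delta>0$, and by $e^{-\mathsf M^2}$ if $\Delta=0$. Both have norm less than one. Integrating, with Grönwall's inequality when $\Delta=0$, we find $a\in(0,1)$ such that, for small $\varepsilon_t$,
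$$\|r_u-r_t\|+\|y_u\|\le C(\|y_t\|+\varepsilon_t^4),\qquad \|y_{t'}\|\le(1-a)\|y_t\|+C_0\varepsilon_t^4.\tag{8}$$

Call a mesh time *settled* if $\|y_t\|\le C_1\varepsilon_t^4$, where $C_1=2C_0/a$. For small $\varepsilon_t$, (8) has two consequences.

- If $t$ is not settled, then $\|y_{t'}\|\le(1-a/2)\|y_t\|$ and $\varepsilon_{t'}\le\varepsilon_t+C\|y_t\|$.
- If $t$ is settled, then $\|y_{t'}\|\le(1-a/2)C_1\varepsilon_t^4$ and $\varepsilon_{t'}=\varepsilon_t+O(\varepsilon_t^4)$. Hence $t'$ is settled.

**Step 2: motion from a settled time.** Let $t$ be settled, with $\varepsilon_t$ small. On $[t,t']$, (7) and (8) give
$$r(o_j)=\varepsilon^2+O(\varepsilon^4),\qquad \dot f=\varepsilon^2r+O(\varepsilon^4).$$
Thus $s=\varepsilon^4(1+O(\varepsilon^2))$ and $r^V=O(\varepsilon^2)$. By Lemma B.1(4), $r=q+O(\varepsilon^2)$ and $E=\varepsilon^2(1+O(\varepsilon))$. This proves the first part of (6) on $[t,t']$.

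With $\mathsf H=\operatorname{Hess}\Phi\ge0$, completing the square proves the second part:
$$\dot E=-2E\langle q,\mathsf H(q+\xi)\rangle\le\tfrac12E\langle\xi,\mathsf H\xi\rangle\le CE^{7/2}.$$

**Step 3: all large mesh times are settled.** By Lemma 3.2(1) and $\varepsilon^4\le s$, each interval $[T,2T]$ with $T$ large contains a mesh time at which
$$\varepsilon^4\le C\,T^{-1}\log T.\tag{9}$$
From that time until the first settled time, $\|y\|$ decreases geometrically. Hence (9) persists with a larger constant. Lemma B.1(1) gives $\varepsilon_t\ge c(1+t)^{-2}$, so a settled time occurs before $3T$.

Call a settled time $t$ *good* if $E_t\le t^{-9/20}$. We have just found arbitrarily large good times. At a good time, $E_t^{-5/2}\ge t^{9/8}$. By Step 2, $E^{-5/2}$ decreases at a bounded rate as long as $\varepsilon$ stays small.

For a large good time $t$, induction over the mesh therefore shows that $E\le2t^{-9/20}$ on $[t,4t]$ and that every mesh time there is settled. By (9), the interval $[2t,4t]$ contains another good time. Repeating the argument proves the lemma. ∎

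### B.3 Laplace Asymptotics

For $g\in\mathcal G$, the Hessians $\nabla^2g(o_j)$ are negative semidefinite, since the $x_j$ are interior maxima. Define
$$\Gamma(g)=\sum_j\nu_j\log\frac{\det(-\nabla^2g(o_j))^{1/2}}{(2\pi)^{d/2}p_0(o_j)}\in[-\infty,\infty).$$
By Proposition 3.1 and the Arzelà–Ascoli theorem, weak convergence in $\mathcal H$ implies convergence in $C^2$. Hence $\Gamma$ attains its maximum $\Gamma_*$ on $\mathcal G$. This maximum is finite, as $-\zeta/\|\zeta\|$ shows.

Scaling shows that every maximizer has norm one. Since $\Gamma$ is concave and the unit ball is strictly convex, the maximizer $g_*$ is unique.

**Lemma B.3.**

1. *If $\|f\|\to\infty$ and $\|f^V\|=o(\|f\|)$, then $\Phi(f)\ge-\frac d2\log\|f\|-\Gamma_*-o(1)$.*
2. *Let $g=(g_*-\eta\zeta)/\|g_*-\eta\zeta\|$ with $\eta>0$. Then $\Phi(Rg)=-\frac d2\log R-\Gamma(g)+o(1)$ as $R\to\infty$.*

*Proof.* Part 2 is Laplace's method, since $g\le-c\rho^2$.

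For part 1, put $R=\|f\|$ and pass to a subsequence along which $f/R$ converges weakly to some $g\in V^\perp$. If $g$ is positive somewhere, then some $Z_j(f)$ is exponentially large in $R$, and (5) proves the claim.

Otherwise $g\in\mathcal G$. In $Z_j$, substitute $x=x_j+z/\sqrt R$, pair $z$ with $-z$, and use $e^u+e^v\ge2e^{(u+v)/2}$. The linear term of $f$ cancels, and Fatou's lemma gives
$$\liminf R^{d/2}Z_j(f)\ge p_0(o_j)\int_{\mathbb R^d}e^{z^\top\nabla^2g(o_j)z/2}\,dz.$$
Thus $\liminf\big(\Phi(f)+\frac d2\log R\big)\ge-\Gamma(g)\ge-\Gamma_*$. ∎

### B.4 Proof of Theorem 4.1

Take $t_0$ large and introduce the slow time $\theta=2+\int_{t_0}^tE_u\,du$. Let primes denote derivatives in $\theta$. By (6) and Lemma B.1(4),
$$f'=q+O(E),\qquad E'\le CE^{5/2},\qquad(\Phi(f))'=-E(1+o(1)).\tag{10}$$
Since $\varepsilon\to0$, Lemma B.1(1) gives $\|f\|\to\infty$. Since $\|f\|\le C\theta$, also $\theta\to\infty$.

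**Rough bounds.** By (5) and (10), $\int_2^\theta E\le C\log(2+\|f\|)\le C\log\theta$. As $q\in V^\perp$, it follows that
$$\|f\|\le C\sqrt{\theta\log\theta},\qquad\|f^V\|\le C\log(2+\|f\|).$$
For large $\theta$, some point of $[\theta/2,\theta]$ has $E\le C\theta^{-1}\log\theta$. Because $(E^{-3/2})'\ge-C$, the same bound holds at $\theta$ with a larger constant. Consequently $E^{3/2}$ is integrable. Since $(\log E)'\le CE^{3/2}$, we obtain
$$\sup_{u\ge\theta}E(u)\le(1+o(1))E(\theta).\tag{11}$$

**Convergence in direction.** Take $g$ as in Lemma B.3(2), and put $R=\sqrt{d\theta}$. Convexity of $\Phi$ gives
$$\langle f-Rg,q\rangle=-\langle f-Rg,\operatorname{grad}\Phi\rangle+\langle f^V,\operatorname{grad}\Phi\rangle\le\Phi(Rg)-\Phi(f)+O(\sqrt E\log\theta).$$
By the rough bounds, $\sqrt E\log\theta\to0$ and $E\|f-Rg\|\to0$. Therefore
$$\tfrac12\big(\|f-Rg\|^2\big)'\le\Phi(Rg)-\Phi(f)-\frac{\langle f-Rg,Rg\rangle}{2\theta}+o(1).$$
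Set
$$Q=\|f/R-g\|^2,\qquad\kappa=\|f\|/R,\qquad J=\Phi(f)+\tfrac d2\log R+\Gamma_*.$$
Using $\langle f-Rg,Rg\rangle=\frac12R^2(\kappa^2-1-Q)$ and Lemma B.3(2), the last inequality becomes
$$\tfrac d2\,\theta Q'+\tfrac d4\,Q+\Big[J+\tfrac d4(\kappa^2-1)\Big]\le\Gamma_*-\Gamma(g)+o(1).\tag{12}$$
Lemma B.3(1) gives $J\ge-\frac d2\log\kappa-o(1)$. Since $\kappa^2-1\ge2\log\kappa$, the bracket is at least $-o(1)$. Hence
$$\limsup Q\le\tfrac4d(\Gamma_*-\Gamma(g)).$$
As $\eta\downarrow0$, we have $g\to g_*$ and $\Gamma(g)\to\Gamma_*$. We conclude that $f/R\to g_*$, that $\kappa\to1$, and that $\liminf J\ge0$.

**The constant.** Fix $b>1$. Integrate (12) over $[\theta/b,\theta]$ against $du/u$, let $\theta\to\infty$, and then let $\eta\downarrow0$. This gives
$$\limsup_{\theta\to\infty}\int_{\theta/b}^\theta J(u)\,\frac{du}u\le0.$$
Since $\Phi(f)$ decreases, $J(\theta)\le J(u)+\frac d4\log b$ on this interval. Letting $b\downarrow1$ shows that $J\to0$.

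By (10), $\int_\theta^{b\theta}E\to\frac d4\log b$ for every $b>1$. Together with (11), this yields
$$\frac{d\log b}{4(b-1)}\le\liminf\theta E\le\limsup\theta E\le\frac{d\log b}{4(1-1/b)}.$$
So $\theta E\to d/4$. Since $\dot\theta=E$, we get $\theta^2\sim(d/2)\,t$. Therefore $R\sim R_t$ and
$$s_t\sim\varepsilon_t^4\sim E_t^2\sim\frac{d^2}{16\theta^2}\sim\frac d{8t}.$$
The score is continuous and positive, so $\tau(\delta)\to\infty$ and $\tau(\delta)\sim d/(8\delta)$.

**The profile.** On a small ball around $o_j$, the functions $f_t/R_t$ converge in $C^2$ to the strongly concave function $g_*$. Their maximizers $x_j(t)$ tend to $x_j$. By dominated convergence, the conditional law of $\sqrt{R_t}(X-x_j(t))$ converges, together with its first moment, to the stated Gaussian law.

By Lemma B.1(2), the ball has mass $\nu_j+O(\varepsilon_t)$ and conditional mean $x_j+O(\varepsilon_t)$. Since $\varepsilon_t=O(1/R_t)$, we have $\sqrt{R_t}(x_j(t)-x_j)\to0$. ∎

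## Appendix C

### C.1 A Configuration of 123 Points

Write $z=(u_1,u_2,v)\in\mathbb R^3$, and define
$$\alpha(u)=\prod_{i=0}^4(u-i),\qquad B(v)=v^2(v+1)(v+2)(v+3),\qquad b(z)=B(v)-c_0(u_1+u_2).$$
Choose $c_0>0$ so small that $B-y$ has five distinct real roots whenever $0<y\le8c_0$.

Consider the common zeros of $\alpha(u_1)$, $\alpha(u_2)$ and $b$. There are five on each of the 24 *outer lines*, on which $(u_1,u_2)$ is a fixed nonzero element of $\{0,\dots,4\}^2$. On the line $u_1=u_2=0$, the zeros are $v=-1,-2,-3$ and the origin.

Let $\mathcal S$ consist of the 123 zeros other than the origin. The Jacobian of $(\alpha(u_1),\alpha(u_2),b)$ is invertible at every point of $\mathcal S$.

**Lemma C.1.** *Let $g$ be a polynomial of degree at most 10 that vanishes on $\mathcal S$.*

1. *We have $g(0)=0$.*
2. *If $\nabla g$ also vanishes on $\mathcal S$, then $\partial_v^2g(0)=0$.*
3. *If $\deg g\le9$ and $g\le0$ on $\mathbb R^3$, then $g=0$.*

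*Proof.* We first show that if $g$ also vanishes on the outer lines, then $g(0,0,v)\equiv0$. For $j\ge3$, the coefficient of $v^j$ is a polynomial in $(u_1,u_2)$ of degree at most 7. It is annihilated by taking fourth differences in both variables. Since it vanishes at 24 of the 25 grid points, it vanishes at $(0,0)$. Thus $g(0,0,v)$ has degree at most two. It has three roots, so it is zero.

For part 1, divide $g$ by $b$ as a polynomial in $v$. The remainder has total degree at most 10 and degree at most 4 in $v$. It agrees with $g$ on $\mathcal S\cup\{0\}$, so it vanishes on the outer lines. By the first paragraph, it vanishes at the origin.

For part 2, let $g_{10}$ be the coefficient of $v^{10}$ in $g$. Then $g-g_{10}b^2$ has degree at most 9 in $v$ and five double roots on each outer line. By the first paragraph, $g(0,0,v)=g_{10}B(v)^2=O(v^4)$.

For part 3, every zero of $g$ is at least double along every line. So $g$ vanishes on any line containing five of its zeros. It therefore vanishes on the outer lines, and then on the eight planes $u_i=1,2,3,4$ for $i=1,2$. Each plane contributes a squared factor, which is impossible for a nonzero polynomial of degree at most 9. ∎

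### C.2 A Lower Bound on the Norm

Let $d\ge3$ and fix $p_0$. For small $h>0$, put $\lambda=\log(1/h)$ and write $o-o_0=(hz,w)$. Here $w$ collects the other $d-3$ covariates and the two binary coordinates.

Distribute the $n\ge123$ observations as evenly as possible among the points $o_0+(hz,0)$ with $z\in\mathcal S$. Then $\nu_{\min}\ge1/246$.

**Proposition C.2.** *There are $\eta,h_0>0$, independent of $n$, such that for $h\le h_0$ no $f\in\mathcal H$ satisfies, at $P=P_f$,*
$$\varepsilon\le\eta h^{11},\qquad\|f\|\le\eta\lambda h^{-11},\qquad|Pf|\le\lambda^2.$$

*Proof.* Fix $\eta\in(0,1)$, and suppose that such $f$ exist along a sequence $h\to0$, with $n$ allowed to vary. The inequalities below hold far enough along this sequence. The constants $C$ do not depend on $\eta$, $h$ or $n$. Put
$$\ell=f-\log P_0e^f,\qquad H=\tfrac12\big(9+11(d-3)\big)\lambda.$$

**Step 1: the density is high at the sample.** Define
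$$\Xi=\alpha(u_1)^2+\alpha(u_2)^2+b^2,\qquad\pi=\frac{\alpha(u_1)\alpha(u_2)B(v)}{u_1u_2v^2}.$$
These polynomials have degrees 10 and 11 and vanish on $\mathcal S$. Moreover $\pi(0)>0$.

If a fixed polynomial $g(z)$ of degree $j$ vanishes on $\mathcal S$, then (1) and Proposition 3.1 give $|P(Wg)|\le C\varepsilon h^{-j}$. Likewise $P|w|^2\le C\varepsilon$. Thus
$$P\Xi\le C\eta h,\qquad P\big[\Xi(1+|z|^2)\big]\le C\eta/h,\qquad|P(W\pi)|\le C\eta,\qquad P|w|^2\le C\eta h^{11}.$$
By the Cauchy–Schwarz inequality, $P[\Xi(1+|z|)]\le C\eta$.

Fix a ball $\mathcal B_0$ around the origin on which $\pi\ge\pi(0)/2$. The zeros of $\Xi$ in $\mathcal S$ are nondegenerate, and $\Xi\ge c|z|^{10}$ for large $|z|$. So outside $\mathcal B_0$,
$$\operatorname{dist}(z,\mathcal S)^2\le C\,\Xi,\qquad|\pi|\le C\big(\sqrt\Xi+\Xi(1+|z|)\big).$$
It follows that
$$P(z\in\mathcal B_0)\le C|P(W\pi)|+CP\big[|\pi|1_{z\notin\mathcal B_0}\big]\le C\eta.$$
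By Markov's inequality, the set $G=\{\operatorname{dist}(z,\mathcal S)^2\le h,\ |w|^2\le h^{11}\}$ has $P(G)\ge1-C\eta$. Also $P_0(G)\le Ce^{-H}$. Hence
$$P\ell=\mathrm{KL}(P\|P_0)\ge P(G)\log\frac1{P_0(G)}-\log2\ge H-C\eta\lambda.$$

Since $|z|^2\le C(1+\Xi)$, we have $P|o-o_0|^2=O(h^2)$. Applying (1) to $W$ then gives $\omega=1+O(h^2)$. Therefore
$$\mathbb P_n\ell=P\ell+\langle r,f\rangle+(\omega-1)Pf\ge H-C\eta\lambda.\tag{13}$$

**Step 2: derivative bounds on the cluster.** Let $F(z)=\ell(o_0+(hz,0))-H$, and let $g$ be its Taylor polynomial of degree 10 at the origin. The derivatives of $F$ of order 11 are at most $Ch^{11}\|f\|\le C\eta\lambda$. So on each fixed ball,
$$\|F-g\|_{C^4}\le C\eta\lambda.\tag{14}$$
By (3), $F\le C\lambda$. With (13), this gives $|F|\le C\lambda$ on $\mathcal S$.

The coefficients of $g$ of degree 10 are $O(\lambda/h)$ by Proposition 3.1. We claim that all its coefficients are $O(\lambda/h)$. Otherwise, divide $g$ by the largest absolute value of its coefficients and pass to a subsequence. The limit is a nonzero polynomial of degree at most 9 that is nonpositive on $\mathbb R^3$ and vanishes on $\mathcal S$. This contradicts Lemma C.1(3).

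Consequently, on each fixed ball and for small $h$,
$$\|F\|_{C^4}\le\lambda^2/h.\tag{15}$$

**Step 3: the density is nearly as high at the origin.** Since $P_0e^\ell=1$, Jensen's inequality shows that the Lebesgue average of $\ell$ over a box of volume $v_0$ is at most $\log(1/v_0)+C$.

Center a box at $o_0+(hz,0)$. Give it half-width $\sqrt h/\lambda$ in each coordinate of $z$, and half-width $h^{11/2}/\lambda$ in each continuous coordinate of $w$. Its volume is $2^de^{-H}\lambda^{-d}$.

Replace the coordinates by their central values one at a time, starting with $w$. Linear terms average to zero. The second derivatives are at most $C\|f\|$ in $w$, and are bounded by (15) in $z$. So the average of $\ell$ differs from its central value by $O(1)$. Hence, on each fixed ball,
$$F\le C\log\lambda.\tag{16}$$

By (13) and (16), $|F|\le C\eta\lambda$ on $\mathcal S$. By Lemma C.1(1) and linear algebra, $g(0)$ is a fixed linear combination of the values of $g$ on $\mathcal S$. With (14), this gives
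$$|F(0)|\le C\eta\lambda.\tag{17}$$

**Step 4: the peak at the origin is too wide.** From a point of $\mathcal S$, move a distance $\sqrt h$ in the direction of $\nabla F$. By (15), (16) and the bound on $|F|$ there, we get $|\nabla F|\le C\lambda^2h^{-1/2}$ on $\mathcal S$.

By Lemma C.1(2), $\partial_v^2g(0)$ is a fixed linear combination of the values and first derivatives of $g$ on $\mathcal S$. With (14), this gives
$$|\partial_v^2F(0)|\le C\lambda^2h^{-1/2}.$$
By (15), for $|v|\le h^{1/4}/\lambda$,
$$|F(0,0,v)+F(0,0,-v)-2F(0)|\le C\lambda^2\big(h^{-1/2}v^2+h^{-1}v^4\big)\le C.$$
At the origin we may therefore repeat Step 3 with half-width $h^{1/4}/\lambda$ in $v$, treating this coordinate last. The volume of the box grows by the factor $h^{-1/4}$, so
$$F(0)\le-\lambda/4+C\log\lambda.$$
For small enough $\eta$, this contradicts (17). ∎

### C.3 Proof of Theorem 4.2

For (a), take $\eta$ from Proposition C.2, define $h$ by $\delta=\eta^4h^{44}$, and use the sample above. At $\tau=\tau(\delta)$, (1) gives $\varepsilon_\tau\le\eta h^{11}$. By (4) and Lemma 3.2(1), $L_\tau\le C\lambda$ and $|P_\tau f_\tau|\le\lambda^2$ for small $h$.

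Proposition C.2 then forces $\|f_\tau\|>\eta\lambda h^{-11}$. By Lemma 3.2(3),
$$\tau\ge c\,\|f_\tau\|^4/\lambda^3\ge c\,\lambda h^{-44}\ge c\,\delta^{-1}\log(1/\delta).$$

For (b), let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to 0 on the unit ball, and equal to 1 outside the ball of radius 2. Put
$$p_0(o)\propto h^4+|x-x_0|^2\chi\big((x-x_0)/h\big),\qquad\delta=\eta^4h^8,\qquad\lambda=\log(1/h).$$
These densities are bounded in $C^2$ and exceed $\delta$ for small $h$.

Write $\mathcal B(u)$ for the ball of radius $u$ around $o_0$ in its slice. Applying (1) to $W|o-o_0|^2$ gives $P_\tau|o-o_0|^2\le C\eta h^2$. So $P_\tau(\mathcal B(h))\ge1/2$ for small $\eta$.

Suppose that $\|f_\tau\|\le\eta\lambda h^{-2}$. Then on $\mathcal B(3h)$, the function $f_\tau$ is within $C\eta\lambda$ of an affine function. On a fixed fraction of $\mathcal B(3h)\setminus\mathcal B(2h)$, this affine function is at least its maximum over $\mathcal B(h)$. On that annulus, $p_0$ is at least $h^{-2}$ times its value on $\mathcal B(h)$. The annulus thus has mass at least $ch^{-2+2C\eta}$, which exceeds one for small $\eta$ and $h$.

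Hence $\|f_\tau\|>\eta\lambda h^{-2}$. Again $L_\tau\le C\lambda$, and Lemma 3.2(3) gives $\tau\ge c\lambda h^{-4}\cdot h^{-4}\ge c\,\delta^{-1}\log(1/\delta)$. ∎

## Appendix D

**Proof of Theorem 4.3.** Let $\psi(x_1)$ be the Legendre polynomial of degree $N\ge1$ on $[0,1]$. It satisfies $|\psi|\le1$, $\int_0^1\psi^2=1/(2N+1)$ and $\|\psi\|_{C^2}\le CN^4$. Its coefficients in powers of $x_1-\frac12$ are at most $C^N$ in absolute value, and it is orthogonal to all polynomials of lower degree.

By Proposition 3.1 and Taylor's theorem in $x_1$, there is a constant $M\ge2$ such that
$$\|W\psi\|\le M^N\sqrt{N!},\qquad\Big|\int g\psi\,d\mu\Big|\le\frac{M^N}{\sqrt{N!}}\|g\|\quad(g\in\mathcal H).\tag{18}$$
Put $a_n=n^{-\beta}(\log n)^{-5}$. For large $n$, let $N$ be the largest integer with $M^{2N}\sqrt{N!}\le a_n\sqrt n$. Then $N\to\infty$ and $N=O(\log n/\log\log n)$. Consequently $M^N=n^{o(1)}$ and $\sqrt{N!}=a_nn^{1/2+o(1)}$.

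Take $p_0=p^*-a_n\psi$. For large $n$ this is a positive density, and $\|p_0-p^*\|_{C^2}=o(n^{-\beta})$.

Since $\mathbb E\|\bar m-m_{P^*}\|^2\le1/n$, the event $\|\bar m-m_{P^*}\|\le N/\sqrt n$ has probability tending to one. We work on this event. By (18),
$$\|\bar m-m_{P_0}\|\le e_n:=\frac N{\sqrt n}+\frac{a_nM^N}{\sqrt{N!}}=n^{-1/2+o(1)}.$$
Since $\mathrm{KL}(P_0\|P_t)=\Lambda_t-P_0f_t$ and $\Lambda_t\le I_t/2$, we have for every $t$
$$\mathrm{KL}(P_0\|P_t)+I_t/2\le(\mathbb P_n-P_0)f_t\le e_n\|f_t\|.\tag{19}$$

**The norm at the stopping time.** Let $\varphi=W(\psi-b)$, with the constant $b\in[-1,1]$ chosen so that $P^*\varphi=0$. As $\varepsilon_\tau\le n^{-1/2}$, (1) and (18) give
$$|P_\tau\varphi|\le CN\|\varphi\|/\sqrt n\le CNM^{-N}a_n.$$
On the other hand, for large $n$,
$$P_0\varphi=-a_n\int W\psi^2\,d\mu+a_nb\int W\psi\,d\mu\le-ca_n/N.$$
Since $|\varphi|\le2$, Pinsker's inequality gives $\mathrm{KL}(P_0\|P_\tau)\ge c_1a_n^2/N^2$ for some $c_1\in(0,1)$. By (19),
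$$\|f_\tau\|\ge R:=\frac{c_1a_n^2}{N^2e_n}=a_n^2n^{1/2+o(1)}.$$

**The time needed to reach this norm.** Let $t\le\tau$ be the first time at which $\|f_t\|=R$. For $u\le t$, (19) bounds each of $\mathrm{KL}(P_0\|P_u)$, $I_u/2$ and $\Lambda_u$ by $a_n^2$. With $\ell_u=f_u-\Lambda_u$, Pinsker's inequality gives
$$P_0|\ell_u|\le\mathrm{KL}(P_0\|P_u)+2P_0(e^{\ell_u}-1)_+\le Ca_n.$$
So $\|f_u\|_{L^1(\mu)}\le Ca_n$.

The Gagliardo–Nirenberg inequality on the cube states that, for every integer $k\ge1$,
$$\|g\|_\infty\le C_k\|g\|_{L^1}^{k/(k+d)}\|g\|_{C^k}^{d/(k+d)}.$$
Here $\|f_u\|_{C^k}\le C_kR$ and $R/a_n\le n$. Since $k$ is arbitrary, $B_t\le a_nn^{o(1)}$. Lemma 3.2(2) now gives
$$R^2\le a_n^2n^{o(1)}\sqrt t+4a_n^2.$$
Since $R^2/a_n^2=n^{1-2\beta+o(1)}\to\infty$, we conclude that $\tau\ge t\ge n^{2-4\beta-o(1)}$. All estimates are uniform in $\delta\le n^{-2}$ and $\Delta\in[0,1]$. ∎
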